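# A short proof of the Gumbel limit for bias-corrected smooth backfitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Kim and Choi (2026) that the maximal standardized error of a bias-corrected smooth backfitting estimator has a Gumbel-type limit. We first prove a stability inequality for the backfitting equations, which controls the noise, bias and boundary effects of the nuisance components together. We then rescale the regression errors and embed them in a Brownian motion, so that the approximating Gaussian process is exactly stationary. The proof covers both estimators and the whole bandwidth range of the original theorem. It needs no earlier backfitting theory and no Gaussian comparison, anti-concentration or entropy inequality.

**Keywords:** Additive models, smooth backfitting, simultaneous confidence band, Gumbel limit, Skorokhod embedding

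## 1 Introduction

A simultaneous confidence band for a regression function is calibrated by the distribution of the largest estimation error over an interval. For kernel estimators, the classical route to this distribution is due to Bickel and Rosenblatt (1973). One approximates a cumulative process by a Gaussian one, integrates by parts, and applies extreme value theory to the resulting moving average. Johnston (1982) and Eubank and Speckman (1993), among others, carried this out for univariate regression.

In an additive model, one must also show that estimating the other components leaves the limit unchanged. Mammen, Linton and Nielsen (1999) introduced smooth backfitting (SBF) and established its oracle property, and Jeon, Lee, Mammen and Park (2022) developed the local polynomial theory. Hiabu, Mammen and Meyer (2022) simplified the local linear analysis, for bandwidths of order $n^{-1/5}$, by viewing the estimator as a projection. Bands based on other additive estimators appear in Song and Yang (2010) and Bai et al. (2026).

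Kim and Choi (2026) combined local linear SBF with the bias correction of Cheng, Huang, Liu and Peng (2018), and obtained a Gumbel-type limit for the uniform error. Their proof has two parts. The expansion of the estimator draws on Jeon et al. (2022), both for the contraction of the empirical backfitting cycle and for the passage to componentwise uniform bounds. The Gaussian approximation uses the coupling of Götze and Zaitsev (2009) and produces a process with a random, nonstationary covariance. That process is then compared with a stationary one through Dudley's entropy bound, Gaussian concentration, and three inequalities of Chernozhukov, Chetverikov and Kato (2014a, 2014b, 2015).

In this paper, we replace both parts by direct arguments. For the first, we show that the off-diagonal part of the SBF equations is controlled by a weak norm of their right-hand side. Noise is small in this norm because it oscillates, and boundary bias is small because it occupies a short interval. For the second, we divide each error by its conditional standard deviation and by the square root of the design density, and then apply Skorokhod's embedding. The Brownian clock now runs at unit mean speed, so the approximating process is stationary from the start. The limit theorem for stationary Gaussian processes, which Kim and Choi also quote, completes the proof.

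Several ingredients come from earlier work. Embedding errors in the order of their covariates is due to Bhattacharya (1974). Ordering followed by summation by parts is also used by Hall and Horowitz (2013) and by Kim and Choi. Our variance inequality is a form of Lemma 1 of Stone (1985). The observation that backfitting operators average out noise goes back to Mammen et al. (1999). Substituting the expected expansion into the equations follows Jeon et al. (2022) and Kim and Choi.

Section 2 defines the estimators and states their expansion. Section 3 states the theorem, and Section 4 concludes. The Supplementary Material, which follows the references, contains the complete proofs.

## 2 Local linear SBF and bias reduction

### 2.1 Local linear SBF

Let $(\boldsymbol X_i,Y_i)$, $1\le i\le n$, be an i.i.d. sample from the model
$$
Y=m_0+\sum_{j=1}^d m_j(X_j)+\varepsilon,\qquad \mathbb E(\varepsilon\mid \boldsymbol X)=0,\qquad \mathbb E\,m_j(X_j)=0 .
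$$
The vector $\boldsymbol X$ has a density $p$ on $[0,1]^d$, with marginals $p_j$ and $p_{jk}$. We write $\mathbb P_n$ for the sample average, $\bar Y=\mathbb P_nY$ and $e_0=(1,0)^\top$. Integrals without limits are over $[0,1]$. We make the following assumptions.

- **(C1)** The kernel $K$ is a symmetric Lipschitz probability density on $\mathbb R$ that vanishes outside $[-1,1]$.
- **(C2)** The density $p$ is positive and continuously differentiable on $[0,1]^d$.
- **(C3)** Each $m_j$ has a Lipschitz second derivative on $[0,1]$.

For a bandwidth vector $\boldsymbol h=(h_1,\dots,h_d)$, put
$$
K_{j,r}(x,v)=\frac{c_j(v)}{h_j}\Big(\frac{v-x}{h_j}\Big)^rK\Big(\frac{v-x}{h_j}\Big),\qquad \kappa_j=(K_{j,0},K_{j,1})^\top ,
$$
where $c_j(v)$ is determined by the normalization
$$
\int K_{j,0}(x,v)\,dx=1. \tag{2.1}
$$
For $j\neq k$, define the $2\times2$ matrices
$$
\hat M_{jj}(x)=\big(\mathbb P_nK_{j,r+s}(x,X_j)\big)_{r,s=0,1},\qquad
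\hat M_{jk}(x,y)=\mathbb P_n\big[\kappa_j(x,X_j)\kappa_k(y,X_k)^\top\big].
$$
For a tuple $\theta=(\theta_1,\dots,\theta_d)$ of integrable functions $\theta_j:[0,1]\to\mathbb R^2$, let
$$
(\mathcal M\theta)_j(x)=\hat M_{jj}(x)\theta_j(x)+\sum_{k\ne j}\int \hat M_{jk}(x,y)\theta_k(y)\,dy,\qquad
a_j(\theta)=\int e_0^\top\hat M_{jj}\theta_j .
$$
The local linear SBF estimator is $\hat m_j(\cdot\,;\boldsymbol h)=e_0^\top\hat\theta_j$, where
$$
(\mathcal M\hat\theta)_j(x)=\mathbb P_n\big[\kappa_j(x,X_j)(Y-\bar Y)\big],\qquad a_j(\hat\theta)=0,\qquad 1\le j\le d. \tag{2.2}
$$
These are equations (S.1) and (S.2) of Kim and Choi (2026), the former multiplied by $\hat M_{jj}$. With probability tending to one they have exactly one solution. This known fact is reproved in Remark 2.

Set $\mu_2=\int_{-1}^1t^2K(t)\,dt$ and
$$
\xi_j(x)=\big(\xi_{j,0}(x),\xi_{j,1}(x)\big)^\top=\mathbb P_n\big[\kappa_j(x,X_j)\,\varepsilon\big].
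$$
Throughout, $I\subset(0,1)$ is a fixed closed interval of length $|I|>0$.

**Proposition 2.1.** *Assume (C1)–(C3) and $\mathbb E\varepsilon^2<\infty$. Suppose that $h_k\asymp h:=n^{-c}$ for all $k$, where $0<c<1/2$, and put $\eta=h+\{\log n/(nh^2)\}^{1/2}$. Then*
$$
\sup_{x\in I}\Big|\hat m_j(x;\boldsymbol h)-m_j(x)-\tfrac12\mu_2h_j^2m_j''(x)-e_0^\top\hat M_{jj}(x)^{-1}\xi_j(x)\Big|
=O_p\Big(h^3+\frac1{\sqrt n}+\frac{\eta}{\sqrt{nh}}\Big).
$$

### 2.2 Bias reduction

Fix $L\ge2$ and auxiliary bandwidth vectors $\boldsymbol b_\ell=(b_{1,\ell},\dots,b_{d,\ell})$, $1\le \ell\le L$. The coefficient of $h_j^2$ in Proposition 2.1 is estimated by the slope in a regression of $\hat m_j(\cdot\,;\boldsymbol b_\ell)$ on $b_{j,\ell}^2$. The regression weights are $\pi_\ell=1/L$ for $\#=\mathrm{BR}$, and $\pi_\ell=b_{j,\ell}/\sum_{\ell'}b_{j,\ell'}$ for $\#=\mathrm{WBR}$. With $\bar s=\sum_\ell\pi_\ell b_{j,\ell}^2$, the two estimators of Kim and Choi are
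$$
\hat m_j^{\#}=\hat m_j(\cdot\,;\boldsymbol h)-h_j^2\sum_{\ell=1}^Lw_\ell\,\hat m_j(\cdot\,;\boldsymbol b_\ell),\qquad
w_\ell=\frac{\pi_\ell(b_{j,\ell}^2-\bar s)}{\sum_{\ell'}\pi_{\ell'}(b_{j,\ell'}^2-\bar s)^2}.
$$
Let $b_j=\max_\ell b_{j,\ell}$. The design of this regression is taken to be nondegenerate.

- **(C4)** The ratios $b_{j,\ell}/b_j$, $1\le\ell\le L$, converge to positive limits that are not all equal.

For either choice of $\pi_\ell$, the formula for $w_\ell$ then gives
$$
\sum_\ell w_\ell=0,\qquad \sum_\ell w_\ell b_{j,\ell}^2=1,\qquad w_\ell=O(b_j^{-2}). \tag{2.3}
$$

## 3 Uniform distributional approximation

Let $\sigma_j^2(x)=\mathbb E(\varepsilon^2\mid X_j=x)$, $\nu_0=\int_{-1}^1K^2$ and $\lambda_K=\nu_0^{-1}\int_{-1}^1(K')^2$. Define
$$
A_n=\sqrt{2\log(|I|/h_j)},\qquad B_n=A_n+\frac{\log\{\lambda_K/(4\pi^2)\}}{2A_n},
$$
$$
\Delta_n^\#=\sup_{x\in I}\Big\{\frac{nh_jp_j(x)}{\nu_0\sigma_j^2(x)}\Big\}^{1/2}\big|\hat m_j^\#(x)-m_j(x)\big| .
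$$
Two further assumptions are needed.

- **(C5)** $\mathbb E\varepsilon^4<\infty$, and $\sigma_j^2$ is positive and continuously differentiable on $[0,1]$.
- **(C6)** There are $0<\gamma<1/5$ and $(1+2\gamma)/7<c_h<1/2$ such that $h_k\asymp n^{-c_h}$ and $b_{k,\ell}\asymp n^{-c_h+\gamma}$ for all $k$ and $\ell$.

**Theorem 3.1** (Kim and Choi, 2026, Theorem 3.1). *Under (C1)–(C6), for $\#\in\{\mathrm{BR},\mathrm{WBR}\}$,*
$$
\lim_{n\to\infty}\mathbb P\big(A_n(\Delta_n^\#-B_n)\le u\big)=\exp(-2e^{-u}),\qquad u\in\mathbb R .
$$

The proof uses Proposition 2.1 and (2.3) to reduce the error to $\xi_{j,0}/p_j$. One embedding then turns this kernel sum into a moving average of white noise.

**Remark 1.** Conditions (C1), (C2) and (C3) are (A2), (B1) and (B4) of Kim and Choi. Condition (C5) follows from their (B1) and (B2), because $\sigma_j^2p_j$ is a marginal integral of $\mathbb E(\varepsilon^2\mid\boldsymbol X=\cdot)\,p$. They assume a moment of order greater than four. Conditions (C4) and (C6) come from their (A6) and (B3), with $\gamma$ for their $\epsilon$.

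The words "not all equal" in (C4) are implicit in their paper. Read literally, (A6) allows all the $b_{j,\ell}$ to coincide, and then the estimators are undefined. Their Section 2.3 and their proofs use $w_\ell=O(b_j^{-2})$. This bound forces the limits to differ, since $\sum_\ell(w_\ell b_j^2)(b_{j,\ell}^2/b_j^2-1)=1$.

## 4 Conclusion

The Gumbel limit for bias-corrected SBF reduces to the classical stationary Gaussian case through one stability inequality and one embedding. The proof also explains the bandwidth range. The lower bound on $c_h$ removes the bias left after correction. The upper bound makes $nh^2$ grow polynomially, which is used to estimate the bivariate design densities. The same bound makes the error $(nh^2)^{-1/4}\sqrt{\log n}$ of Skorokhod's embedding negligible, so no sharper coupling is needed.

---

# SUPPLEMENTARY MATERIAL

**Organization.** Section S.1 derives Proposition 2.1 and Theorem 3.1 from three lemmas, which are proved in Section S.2. Throughout, $n$ is large. The constants in $O(\cdot)$ and $\lesssim$ are nonrandom and do not depend on $n$ or on the arguments of the functions involved. The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to $[0,1]$.

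We use Bernstein's inequality, Kolmogorov's maximal inequality, the $O_p(n^{-1/2})$ rate of the Kolmogorov–Smirnov distance, and the following three textbook facts.

**(F1) Skorokhod's embedding** (Kallenberg, 2002, Chapter 14). Let $G$ be a centered law with a finite fourth moment. There is a random pair $\alpha\le0\le\beta$, whose law depends measurably on $G$, with the following property. If $\tau$ is the first time an independent Brownian motion $W$ hits $\{\alpha,\beta\}$, then $W(\tau)\sim G$, $\mathbb E\tau=\mathbb EW(\tau)^2$ and $\mathbb E\tau^2\le4\,\mathbb EW(\tau)^4$.

**(F2) Lévy's modulus of continuity.** For a Brownian motion $W$ there is an almost surely finite $C_W$ such that $|W(v)-W(v')|\le C_W\sqrt{t\log(1/t)}$ whenever $v,v'\in[0,2]$ and $|v-v'|\le t\le1/2$.

**(F3) Stationary Gaussian extremes** (Leadbetter, Lindgren and Rootzén, 1983, Theorem 8.2.7 and Section 11.1; see also Seleznjev, 1991). Let $Z$ be a continuous centered stationary Gaussian process with covariance $\varrho$. Suppose that $\varrho(s)=1-\lambda s^2/2+o(s^2)$ as $s\to0$, with $\lambda>0$, and that $\varrho(s)\log s\to0$ as $s\to\infty$. With $A=\sqrt{2\log T}$, as $T\to\infty$,
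$$
\mathbb P\Big(A\Big\{\sup_{[0,T]}|Z|-A-\frac{\log\{\lambda/(4\pi^2)\}}{2A}\Big\}\le u\Big)\to\exp(-2e^{-u}).
$$

## S.1 Proof of main results

### S.1.1 Proof of Proposition 2.1

Let $\mu_{j,r}(x)=\int K_{j,r}(x,v)\,dv$. By the symmetry of $K$, we have $1\le c_j\le2$, $|\mu_{j,r}|\le2$, and
$$
(\mu_{j,0},\mu_{j,1},\mu_{j,2},\mu_{j,3})=(1,0,\mu_2,0)\quad\text{on }[2h_j,1-2h_j]. \tag{S.1}
$$
The next two lemmas hold under the conditions of Proposition 2.1 and involve only the covariates.

**Lemma S.1.** *There are events $\mathcal E_n$ with $\mathbb P(\mathcal E_n)\to1$ on which, for $x,y\in[0,1]$, $j\ne k$ and $0\le r,s\le3$,*
$$
\begin{aligned}
\mathbb P_nK_{j,r}(x,X_j)&=\mu_{j,r}(x)p_j(x)+O(\eta),\\
\mathbb P_n\big[K_{j,r}(x,X_j)K_{k,s}(y,X_k)\big]&=\mu_{j,r}(x)\mu_{k,s}(y)p_{jk}(x,y)+O(\eta),
\end{aligned}
$$
*and $\hat M_{jj}(x)^{-1}=O(1)$.*

For an integrable real function $z$, define the weak norm
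$$
\|z\|_*=\sup\Big\{\int z\phi:\ \phi\in C^1[0,1],\ \|\phi\|_\infty\le1,\ \|\phi'\|_\infty\le1\Big\}\le\|z\|_1 .
$$

**Lemma S.2** (Stability). *On $\mathcal E_n$, uniformly over integrable tuples $\delta$ and with $R=\mathcal M\delta$,*
$$
\max_j\|R_j-\hat M_{jj}\delta_j\|_\infty\lesssim\sum_{k=1}^d\Big(\|e_0^\top R_k\|_*+|a_k(\delta)|+\eta\|R_k\|_1\Big).
$$

*Proof of Proposition 2.1.* We apply Lemma S.2 to $\delta=\hat\theta-\theta^*$, where
$$
\theta_k^*=\big(m_k+\tfrac12\mu_2h_k^2m_k'',\ h_km_k'\big)^\top .
$$
With $t=(v-y)/h_k$, put $\rho_k(y,v)=m_k(v)-(1,t)\,\theta_k^*(y)$. By (C3) and Taylor's formula,
$$
\rho_k(y,v)=\tfrac12h_k^2m_k''(y)(t^2-\mu_2)+O(h^3)\qquad\text{for }|t|\le1. \tag{S.2}
$$
Insert the model into (2.2), subtract $\mathcal M\theta^*$, and use (2.1). This gives $(\mathcal M\delta)_j=\xi_j+Q_j$, where
$$
\begin{aligned}
Q_j(x)&=(m_0-\bar Y)\,\mathbb P_n\kappa_j(x,X_j)+Q_{jj}(x)+\sum_{k\ne j}\int Q_{jk}(x,y)\,dy,\\
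Q_{jj}(x)&=\mathbb P_n\big[\kappa_j(x,X_j)\rho_j(x,X_j)\big],\\
Q_{jk}(x,y)&=\mathbb P_n\big[\kappa_j(x,X_j)K_{k,0}(y,X_k)\rho_k(y,X_k)\big].
\end{aligned}
$$
In the same way, $a_j(\delta)=-a_j(\theta^*)=\int e_0^\top Q_{jj}-\mathbb P_nm_j(X_j)$.

We first bound the bias. By (S.2) and Lemma S.1, on $\mathcal E_n$ the coordinates $r=0,1$ of $Q_{jj}(x)$ and $Q_{jk}(x,y)$ are, respectively,
$$
\begin{aligned}
&\tfrac12h_j^2m_j''(x)\,p_j(x)\,\{\mu_{j,r+2}(x)-\mu_2\mu_{j,r}(x)\}+O(h^2\eta),\\
&\tfrac12h_k^2m_k''(y)\,p_{jk}(x,y)\,\mu_{j,r}(x)\,\{\mu_{k,2}(y)-\mu_2\mu_{k,0}(y)\}+O(h^2\eta).
\end{aligned}
$$
The expressions in braces are bounded. By (S.1), they vanish outside two boundary intervals of length $O(h)$. Also $h^2\eta\lesssim h^3+n^{-1/2}$, while $m_0-\bar Y$ and $\mathbb P_nm_j(X_j)$ are $O_p(n^{-1/2})$. Hence, for every $j$,
$$
\|Q_j\|_1+\sup_I|Q_j|+|a_j(\delta)|=O_p(h^3+n^{-1/2}). \tag{S.3}
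$$

The noise requires only two variance computations. First, $\mathbb E\|\xi_k\|_2^2\lesssim(nh)^{-1}$. Second, let
$$
\Xi(t)=\int_0^t\xi_{k,0}=\mathbb P_n\Big[\varepsilon\int_0^tK_{k,0}(x,X_k)\,dx\Big].
$$
The inner integral lies in $[0,1]$, so $\mathbb E\,\Xi(t)^2\le\mathbb E\varepsilon^2/n$. Integration by parts gives $\|\xi_{k,0}\|_*\le|\Xi(1)|+\|\Xi\|_1$. Therefore
$$
\|\xi_k\|_1=O_p\big((nh)^{-1/2}\big),\qquad \|\xi_{k,0}\|_*=O_p(n^{-1/2}). \tag{S.4}
$$

Lemma S.2, (S.3) and (S.4) now yield
$$
\sup_I|\hat M_{jj}\delta_j-\xi_j|=O_p\big(h^3+n^{-1/2}+\eta(nh)^{-1/2}\big).
$$
Multiplying by $e_0^\top\hat M_{jj}^{-1}$, which is bounded on $\mathcal E_n$, proves the proposition. ∎

### S.1.2 Proof of Theorem 3.1

Put $q=\sigma_j\sqrt{p_j}$, a positive $C^1$ function on $[0,1]$, and define
$$
\zeta_i=\frac{\varepsilon_i}{q(X_{ij})},\qquad S(v)=\frac1{\sqrt n}\sum_{i=1}^n\zeta_i\,\mathbf 1\{X_{ij}\le v\}.
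$$
This scaling gives $\mathbb E(\zeta_i^2\mid X_{ij})=1/p_j(X_{ij})$, so that $\operatorname{Var}S(v)=v$.

**Lemma S.3.** *Assume (C2) and (C5). For each $n$, the pairs $(X_{ij},\varepsilon_i)_{i\le n}$ can be constructed together with a standard Brownian motion $W$ so that*
$$
\|S-W\|_\infty=O_p\big(n^{-1/4}\sqrt{\log n}\big).
$$

*Proof of Theorem 3.1.* **Step 1: the kernel sums.** Let $h_j\asymp h=n^{-c}$ for any $0<c<1/2$. For $r\in\{0,1\}$ and $x\in I$, define on $[-1,1]$
$$
H(t)=t^rK(t),\qquad H_x(t)=H(t)\,\frac{q(x+h_jt)}{q(x)} .
$$
The function $H_x$ is Lipschitz, vanishes at $\pm1$, and satisfies $H_x'=H'+O(h)$ almost everywhere. Since $c_j=1$ within distance $h_j$ of $I$, integration by parts gives
$$
\frac{\sqrt{nh_j}\,\xi_{j,r}(x)}{q(x)}=-h_j^{-1/2}\int_{-1}^1H_x'(t)\,\{S(x+h_jt)-W(x)\}\,dt .
$$
Here $W(x)$ may be inserted because $H_x'$ integrates to zero. Replace $S$ by $W$ using Lemma S.3, and then $H_x'$ by $H'$ using (F2). Uniformly in $x\in I$, the right-hand side becomes
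$$
-h_j^{-1/2}\int_{-1}^1H'(t)\{W(x+h_jt)-W(x)\}\,dt+O_p\Big(\big\{(nh^2)^{-1/4}+h\big\}\sqrt{\log n}\Big). \tag{S.5}
$$
The remainder is $o_p(1/\sqrt{\log n})$. By (F2), the first term is uniformly $O_p(\sqrt{\log n})$. Thus
$$
\sup_I|\xi_j|=O_p\big(\{\log n/(nh)\}^{1/2}\big). \tag{S.6}
$$

For $r=0$, the first term in (S.5) is the Wiener integral $h_j^{-1/2}\int K((v-x)/h_j)\,dW(v)$. As a process on $I$, it has the law of $\sqrt{\nu_0}\,Z(x/h_j)$, where $Z$ is a continuous centered stationary Gaussian process with covariance
$$
\varrho(s)=\nu_0^{-1}\int_{\mathbb R}K(t)K(t+s)\,dt .
$$
This covariance vanishes for $|s|\ge2$. Since $K$ is Lipschitz, dominated convergence gives
$$
1-\varrho(s)=\frac1{2\nu_0}\int_{\mathbb R}\{K(t+s)-K(t)\}^2dt=\frac{\lambda_Ks^2}{2}+o(s^2),\qquad s\to0 .
$$
Apply (F3) with $T=|I|/h_j$. By Slutsky's lemma,
$$
\mathbb P\big(A_n(\Delta_n^\circ-B_n)\le u\big)\to\exp(-2e^{-u}),\qquad\text{where}\quad
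\Delta_n^\circ=\sup_I\frac{\sqrt{nh_j}\,|\xi_{j,0}|}{\sqrt{\nu_0}\,q}. \tag{S.7}
$$
Statements (S.6) and (S.7) depend only on the law of $(X_{ij},\varepsilon_i)_{i\le n}$, so they hold for the original sample.

**Step 2: the bias correction.** Now let $h=n^{-c_h}$ and $b=n^{-c_h+\gamma}$. All expansions in this step are uniform on $I$. By Lemma S.1 and (S.1), $\hat M_{jj}=p_j\operatorname{diag}(1,\mu_2)+O_p(\eta)$. Proposition 2.1 and (S.6) therefore give
$$
\hat m_j(\cdot\,;\boldsymbol h)=m_j+\tfrac12\mu_2h_j^2m_j''+\frac{\xi_{j,0}}{p_j}+O_p\Big(h^3+\frac1{\sqrt n}+\eta\sqrt{\frac{\log n}{nh}}\Big).
$$
Since $\gamma<1/5$, we have $\gamma<(1+2\gamma)/7<c_h$, and hence $0<c_h-\gamma<1/2$. The same results thus apply to each $\boldsymbol b_\ell$ and give
$$
\hat m_j(\cdot\,;\boldsymbol b_\ell)=m_j+\tfrac12\mu_2b_{j,\ell}^2m_j''+O_p\Big(b^3+\sqrt{\frac{\log n}{nb}}\Big).
$$
By (2.3), the terms in $m_j''$ cancel in $\hat m_j^\#$. It follows that
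$$
|\Delta_n^\#-\Delta_n^\circ|\lesssim\sqrt{nh}\,\sup_I\Big|\hat m_j^\#-m_j-\frac{\xi_{j,0}}{p_j}\Big|
=O_p\Big(\sqrt{nh}\,h^2b+\sqrt h+\big\{\eta+(h/b)^{5/2}\big\}\sqrt{\log n}\Big).
$$
Here $\sqrt{nh}\,h^2b=n^{(1+2\gamma-7c_h)/2}$ and $h/b=n^{-\gamma}$. By (C6), every term is bounded by a negative power of $n$. Since $A_n\asymp\sqrt{\log n}$, we get $A_n(\Delta_n^\#-\Delta_n^\circ)=o_p(1)$, and the theorem follows from (S.7). ∎

## S.2 Proofs of additional results

### S.2.1 Proof of Lemma S.1

The densities $p_j$ and $p_{jk}$ are Lipschitz, so the expectations of the two averages equal the stated leading terms up to $O(h)$. Each summand is $O(h^{-2})$ and has absolute mean $O(1)$, so its variance is $O(h^{-2})$. By Bernstein's inequality, at a fixed $(x,y)$ an average deviates from its mean by more than $C\{\log n/(nh^2)\}^{1/2}$ with probability at most $n^{-5}$, if $C$ is large.

Let $\mathcal E_n$ be the event that no such deviation occurs on a grid of mesh $n^{-2}$ in $[0,1]^2$. Then $\mathbb P(\mathcal E_n^c)=O(n^{-1})$. The summands are $O(h^{-3})$-Lipschitz in $(x,y)$, and $n^{-2}h^{-3}\le h$. The bounds therefore extend from the grid to $[0,1]^2$.

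The interval $[0,1]$ contains $[x,x+h_j]$ or $[x-h_j,x]$, and $c_j\ge1$. So the matrix $(\mu_{j,r+s}(x))_{r,s=0,1}$ dominates one of the two fixed positive definite matrices $\int_0^1(1,\pm t)^\top(1,\pm t)K(t)\,dt$. Since $\inf p_j>0$ and $\eta\to0$, this gives $\hat M_{jj}(x)^{-1}=O(1)$. ∎

### S.2.2 Proof of Lemma S.2

Fix a sample in $\mathcal E_n$. Let $\Lambda$ denote the left-hand side of the asserted inequality. It is finite because each $\hat M_{jk}$ is bounded. Put
$$
D=\sum_k\|\delta_k\|_1,\qquad \omega=\sum_k\big(\|e_0^\top R_k\|_*+|a_k(\delta)|\big)+\eta D .
$$
It suffices to prove $\Lambda\lesssim\omega$. Indeed, $\hat M_{kk}^{-1}=O(1)$ gives $D\lesssim\sum_k\|R_k\|_1+\Lambda$, and the resulting term $\eta\Lambda$ can be absorbed on the left.

We first pass to a scalar system with nonrandom coefficients. Define
$$
f_k=(\mu_{k,0},\mu_{k,1})\,\delta_k,\qquad
(\Psi f)_j(x)=\sum_{k\ne j}\int\frac{p_{jk}(x,y)}{p_j(x)}f_k(y)\,dy,
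$$
and set $g=\Psi f$ and $z=f+g$. By Lemma S.1,
$$
R_j-\hat M_{jj}\delta_j=(\mu_{j,0},\mu_{j,1})^\top p_jg_j+O(\eta D),\qquad
e_0^\top\hat M_{jj}\delta_j=p_jf_j+O(\eta|\delta_j|). \tag{S.8}
$$
By the first relation, it remains to show that $\|g_j\|_\infty\lesssim\omega$.

We have $\|g_j\|_\infty\lesssim D$ and $\|\mu_{j,0}-1\|_1\lesssim h\le\eta$. So (S.8) implies $\|p_jz_j-e_0^\top R_j\|_1\lesssim\eta D$ and $|\int p_jf_j-a_j(\delta)|\lesssim\eta D$. Consequently,
$$
\|p_jz_j\|_*\lesssim\omega,\qquad \int p_jg_j=\sum_{k\ne j}\int p_kf_k=O(\omega). \tag{S.9}
$$
By (C2), the function $y\mapsto p_{jk}(x,y)/\{p_j(x)p_k(y)\}$ is bounded in $C^1[0,1]$, uniformly in $x$. Testing $p_kz_k$ against it gives
$$
\|g_j+(\Psi g)_j\|_\infty=\|(\Psi z)_j\|_\infty\lesssim\omega. \tag{S.10}
$$

We now compare the design with an independent one. Regard $g$ as fixed, let $\boldsymbol X$ have density $p$, and let $\boldsymbol U$ be uniform on $[0,1]^d$. A variance is the minimal mean squared distance to a constant, and $p$ is bounded above and away from zero. Hence variances under these two laws are comparable, and
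$$
\sum_j\operatorname{Var}g_j(X_j)\lesssim\sum_j\operatorname{Var}g_j(U_j)=\operatorname{Var}\sum_jg_j(U_j)\lesssim\mathbb E\Big\{\sum_jg_j(X_j)\Big\}^2=\sum_j\int p_jg_j\,\{g_j+(\Psi g)_j\}.
$$
Write $N^2=\sum_j\int p_jg_j^2$. By (S.10), the last expression is $O(\omega N)$. Adding the squared means from (S.9) gives $N^2\lesssim\omega N+\omega^2$, so $N\lesssim\omega$. Finally, $\|(\Psi g)_j\|_\infty\lesssim N$, and (S.10) yields $\|g_j\|_\infty\lesssim\omega$. ∎

**Remark 2.** The lemma also shows that (2.2) has exactly one solution on $\mathcal E_n$. Uniqueness follows by taking $R=0$ and $a_k(\delta)=0$.

For existence, (2.1) gives $\int e_0^\top(\mathcal M\theta)_j=\sum_ka_k(\theta)$. When this sum is zero, replacing each $\theta_k$ by $\theta_k-a_k(\theta)e_0$ enforces the constraints and leaves $\mathcal M\theta$ unchanged. By the lemma, every null vector of $\mathcal M$ therefore consists of constant multiples of $e_0$. The right-hand side of (2.2) is orthogonal to such tuples, because $\mathbb P_n(Y-\bar Y)=0$. On $L^2$, the operator $\mathcal M$ is self-adjoint and is the sum of an invertible and a compact operator. The Fredholm alternative provides a solution, which we recenter as above.

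### S.2.3 Proof of Lemma S.3

Draw $X_{1j},\dots,X_{nj}$ and an independent Brownian motion $W^\circ$. Visit the indices $i$ in increasing order of $X_{ij}$. At index $i$, restart $W^\circ$ at the current time and apply (F1) with fresh randomization, taking for $G$ the conditional law of $\varepsilon/q(X_j)$ given $X_j=X_{ij}$. Let $\tau_i$ be the duration of this step and $\zeta_i$ the increment of $W^\circ$, and set $\varepsilon_i=q(X_{ij})\zeta_i$.

By the strong Markov property, the pairs $(\zeta_i,\tau_i)$ are independent given the covariates, and the conditional law of the $i$th pair depends only on $X_{ij}$. Thus $(X_{ij},\varepsilon_i)_{i\le n}$ has the required law, and
$$
\mathbb E(\tau_i\mid X_{1j},\dots,X_{nj})=\frac1{p_j(X_{ij})},\qquad \mathbb E\tau_i^2\le4\,\mathbb E\zeta_i^4\lesssim1 .
$$
With $W(t)=n^{-1/2}W^\circ(nt)$, the construction gives the identity
$$
S(v)=W(V(v)),\qquad V(v)=\frac1n\sum_{i=1}^n\tau_i\,\mathbf 1\{X_{ij}\le v\}.
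$$
Let $F$ and $F_n$ be the distribution function of $X_j$ and its empirical version. Then
$$
V(v)-v=\frac1n\sum_{i=1}^n\Big\{\tau_i-\frac1{p_j(X_{ij})}\Big\}\mathbf 1\{X_{ij}\le v\}+\int_0^v\frac{d(F_n-F)}{p_j}.
$$
Given the covariates, the first term runs through partial sums of independent centered variables. Apply Kolmogorov's inequality conditionally and take expectations: the supremum of its absolute value exceeds $Cn^{-1/2}$ with probability at most $\mathbb E\tau_1^2/C^2$. By integration by parts, the second term is uniformly $O(\|F_n-F\|_\infty)=O_p(n^{-1/2})$.

Hence $\sup_{v\in[0,1]}|V(v)-v|=O_p(n^{-1/2})$, and (F2) gives
$$
\|S-W\|_\infty=\sup_{v\in[0,1]}|W(V(v))-W(v)|=O_p\big(n^{-1/4}\sqrt{\log n}\big). \qquad ∎
$$
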